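# A Short Proof of Asymptotic Normality for the Inversion Approach to Cure Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patilea and Van Keilegom estimate a parametric cure rate by inserting an inversion formula for the law of the uncured subjects into the likelihood. Their main theorem states that the maximizer is asymptotically normal. We show that the product-integral in their formula telescopes. This proves the theorem as stated in a few lines, but it also shows that the statement is vacuous: the likelihood is locally constant in the parameter, so the non-singularity hypothesis never holds.

The cause is a missing unit-mass constraint. With the constraint restored, the likelihood is that of a binary regression with one nuisance function, and we give short direct proofs of consistency and of the same limit theorem. The latter needs a smoothness condition and a remainder condition that the original proof takes for granted. We show that neither can be deleted, and we verify the remainder condition for kernel estimators.

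## 1 Introduction

In a mixture cure model some subjects never experience the event, and censoring hides which ones. Patilea & Van Keilegom (2017), hereafter PVK, model the probability of being uncured by a parametric function $\phi(x,\beta)$ and leave the lifetime of the uncured unspecified. They express the law of that lifetime through $\beta$ and the law of the observations, estimate the latter, and maximize the resulting likelihood. Their main result, Theorem 4.2, is the asymptotic normality of the maximizer. Its proof differentiates four nested functionals of the law of the observations in order to check the six conditions of a general theorem of Chen *et al.* (2003). All our references are to the January 2017 arXiv text of PVK; we make no claim about the text of the journal version.

We evaluate the inversion formula instead of differentiating it. This has two consequences.

First, PVK's score vanishes identically near the true parameter. Their theorem follows with no added hypothesis (Theorem 4.2 below), but only because its hypotheses are contradictory.

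Second, the evaluation shows how to give the theorem content. PVK treat their inversion formula as a probability law, although its total mass is not one at a wrong value of the cure rate. There is only one way to make it a probability law by changing it at the endpoint of its support. For the resulting estimator we prove the same limit theorem, for an arbitrary covariate space and general preliminary estimators (Theorem 4.3). The proof uses one Duhamel identity, one Donsker class and the expansion of two fractions. This second theorem does not follow from PVK's listed assumptions alone. We state what must be added, and examples show that no proof can do without an addition.

The ingredients have precedents. At the true cure rate, or at its nonparametric estimate, our evaluation is the usual relation between the laws of the uncured and of the whole population; see López-Cheda *et al.* (2017). What matters here is that it persists at wrong values of $\beta$, a point we have not seen made. The repair is the zero-tail constraint of Taylor (1995) and Sy & Taylor (2000), and Musta *et al.* (2022) treat a terminal atom in the same way in a Cox model. The closest asymptotic results concern other Bernoulli-type criteria. Musta *et al.* (2022) use presmoothing and rely again on Chen *et al.* (2003). Burke & Patilea (2021) use censoring weights and a Taylor expansion. We know of no other proof of PVK's theorem itself.

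Section 2 sets up the model and evaluates the inversion formula. Section 3 draws the consequences for the likelihood. Section 4 contains the asymptotic results, the examples and the kernel case. The remaining proofs are in the Appendix.

## 2 The model

### 2.1 The mixture cure model

Let $T\in(-\infty,\infty]$ be the lifetime, with $T=\infty$ for a cured subject. Let $C$ be the censoring time and $X$ a covariate in an arbitrary space $\mathcal X$. We observe $n$ independent copies of $Z=(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=\mathbf 1\{T\le C\}$. Put $H_k(dt\mid x)=\mathbb P(Y\in dt,\delta=k\mid X=x)$ for $k=0,1$. The functions $\phi_\beta=\phi(\cdot,\beta)$, $\beta\in B\subset\mathbb R^d$, take values in $(0,1)$.

The following assumptions are in force throughout. First,
$$
C\perp T\mid X,\qquad \mathbb P(C<\infty)=1,\qquad \mathbb P(T=C)=0. \tag{2.1}
$$
Next, for some $\beta_0\in B$, and with $\phi_0=\phi_{\beta_0}$,
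$$
\mathbb P(T<\infty\mid X=x)=\phi_0(x),\qquad \phi_\beta(X)=\phi_0(X)\text{ a.s.}\ \Rightarrow\ \beta=\beta_0. \tag{2.2}
$$
Finally, for some finite $\tau$,
$$
\mathbb P(\tau<T<\infty\mid X=x)=0,\qquad \inf_x H_1(\{\tau\}\mid x)\,H_0((\tau,\infty)\mid x)>0. \tag{2.3}
$$

These are PVK's conditions (2.1), (2.2), (2.6), (2.14), (4.1) and (4.2) for a correctly specified model. We read their (4.1) as they describe it in words: no uncensored time exceeds $\tau$. After discarding a null set of $x$, the conditional laws of $T$ and $C$ have no common atom. In particular, $C$ has no atom at $\tau$.

### 2.2 Notation and preliminaries

We use three facts from Gill & Johansen (1990). For a finite measure $A$ on $\mathbb R$, let $U_A(t)=\prod_{s\le t}\{1-A(ds)\}$.

- **(P1)** $U_A$ is the unique bounded càdlàg solution of $U(t)=1-\int_{(-\infty,t]}U(s-)A(ds)$.
- **(P2)** $U_A(t)=\exp\{-A^c((-\infty,t])\}\prod_{s\le t}(1-A\{s\})$, where $A^c$ is the continuous part of $A$.
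- **(P3)** (Duhamel's identity.) If $U_A(t-)\neq0$, then
$$
U_A(t-)-U_{\tilde A}(t-)=\int_{(-\infty,t)}\frac{U_A(t-)}{U_A(s)}\,U_{\tilde A}(s-)\,(\tilde A-A)(ds).
$$

A *pair* $\eta=(H_0,H_1)$ consists of two conditional sub-probabilities on $\mathbb R$. The true pair is $\eta_0$, and its estimator $\hat\eta$ is a random pair. We usually omit the argument $x$. Let $R(t)=(H_0+H_1)([t,\infty))$. If $R(\tau)>0$, define on $(-\infty,\tau]$
$$
\Lambda(dt)=\frac{H_1(dt)}{R(t)},\qquad S(t)=1-F(t)=\prod_{s\le t}\{1-\Lambda(ds)\},\qquad G(t)=\prod_{s\le t}\Big\{1-\frac{H_0(ds)}{R(s)}\Big\},
$$
and keep $S$ and $F$ constant after $\tau$. By (P1),
$$
\frac{R(t)}{R(s)}=\prod_{s\le v<t}\Big\{1-\frac{(H_0+H_1)(dv)}{R(v)}\Big\},\qquad s<t\le\tau. \tag{2.4}
$$
Hats and tildes mark the objects built from $\hat\eta$ and $\tilde\eta$. We also set
$$
a_\eta(x)=F(\tau-\mid x),\qquad \|\eta\|_\infty=\max_{k}\,\sup_{x}\,\sup_{t\le\tau}|H_k([t,\infty)\mid x)|,
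$$
and write $a=a_{\eta_0}$ and $\hat a=a_{\hat\eta}$.

For the true pair, (2.1) makes $\Lambda$ the conditional hazard of $T$, so $a(x)=\mathbb P(T<\tau\mid X=x)$. Let
$$
p=\phi_0-a,\qquad q=1-\phi_0,\qquad g(x)=\mathbb P(C>\tau\mid X=x),
$$
and let $D_1=\mathbf 1\{Y=\tau\}$ and $D_0=\mathbf 1\{Y>\tau\}$. By (2.3) there is a constant $\kappa>0$ such that
$$
\mathbb E[D_1\mid X]=gp\ge4\kappa,\qquad \mathbb E[D_0\mid X]=gq\ge4\kappa. \tag{2.5}
$$
In particular $g,p,q\ge4\kappa$ and $R(\tau)\ge8\kappa$.

We write $P_nf$ for the sample mean of $f(Z)$. We write $Pf$ for its integral under the law of $Z$, with any estimators inside $f$ held fixed. Probabilities are outer probabilities where necessary.

### 2.3 The key point: the inversion formula telescopes

PVK's equations (2.11)–(2.12) define the survival function of the uncured subjects, which they denote by $F_{T,0}^\beta((t,\infty)\mid x)$, as
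$$
S^\beta(t)=\prod_{s\le t}\Big\{1-\frac{H_1(ds)}{R(s)-(1-\phi_\beta)G(s-)}\Big\}. \tag{2.6}
$$

Call a pair *regular* at $x$ if $H_0+H_1$ has mass one, $H_0$ and $H_1$ have no common atom, $H_1((\tau,\infty))=0$ and $R(\tau)>0$. The true pair is regular. So is a kernel estimator with $\hat R(\tau)>0$, provided no censored time is tied with an uncensored one.

Take a regular pair and suppose that $\phi_\beta>F(\tau-)$. Let $s\to-\infty$ in (2.4). As there is no common atom, (P2) splits the product, giving $R(t)=S(t-)G(t-)$ for $t\le\tau$. Since $F(dt)=S(t-)\Lambda(dt)$, we obtain
$$
H_1(dt)=G(t-)F(dt),\qquad R(t)-(1-\phi_\beta)G(t-)=G(t-)\{\phi_\beta-F(t-)\},\qquad t\le\tau. \tag{2.7}
$$
The measure in (2.6) is therefore $A(dt)=F(dt)/\{\phi_\beta-F(t-)\}$. The function $U=1-F/\phi_\beta$ satisfies $U(t-)A(dt)=F(dt)/\phi_\beta$, so it solves the equation in (P1). This proves the following lemma.

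**Lemma 2.1.** *If $\eta$ is regular at $x$ and $\phi_\beta(x)>a_\eta(x)$, then*
$$
\phi_\beta\,S^\beta(t)=\phi_\beta-F(t)\qquad\text{for all }t\in\mathbb R .
$$

## 3 Maximum likelihood estimation

PVK's estimator $\hat\beta$ maximizes
$$
\hat L_n(\beta)=\prod_{i=1}^n\big[\phi_\beta\{\hat S^\beta(Y_i-)-\hat S^\beta(Y_i)\}\big]^{\delta_i}\big[\phi_\beta\hat S^\beta(Y_i)+1-\phi_\beta\big]^{1-\delta_i},
$$
where the $i$th factor is evaluated at $x=X_i$. Substituting Lemma 2.1 removes $\beta$ from every factor.

**Proposition 3.1.** *If $\hat\eta$ is regular at every $X_i$ and $\phi_\beta(X_i)>\hat a(X_i)$ for every $i$, then*
$$
\hat L_n(\beta)=\prod_{i=1}^n\{\hat F(Y_i\mid X_i)-\hat F(Y_i-\mid X_i)\}^{\delta_i}\,\hat S(Y_i\mid X_i)^{1-\delta_i}.
$$

For a check by hand, take no covariate, times $1,2,3,4$, indicators $1,0,1,0$ and the empirical pair. The measure in (2.6) has atoms $1/(4\phi)$ at $1$ and $3/(8\phi-2)$ at $3$. The four factors of $\hat L_n$ are $1/4$, $3/4$, $3/8$ and $3/8$ for every $\phi>1/4$.

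Recall that $\phi_0-a\ge4\kappa$. If $\hat a\to a$ uniformly in probability, and $\phi_\beta\to\phi_0$ uniformly as $\beta\to\beta_0$, then the inequalities in Proposition 3.1 hold on a fixed neighborhood of $\beta_0$ with probability tending to one. So $\hat L_n$ cannot locate $\beta_0$. This need not conflict with PVK's simulations, in which the optimizer starts from a separate logistic fit to a nonparametric estimate of the cure rate. We have not examined their code.

Lemma 2.1 also shows the cause. The measure $-S^\beta(dt)$ has total mass $F(\tau)/\phi_\beta$, whereas under (2.3) the law of the uncured is a probability on $(-\infty,\tau]$. The only such probability that agrees with (2.6) before $\tau$ has survival function
$$
S^\beta(t)\,\mathbf 1\{t<\tau\}.
$$

Use this function in $\hat L_n$. The factors with $Y_i<\tau$ are unchanged and free of $\beta$, so we drop them. An observation at $\tau$ is a.s. uncensored and contributes $\phi_\beta-\hat a$. An observation after $\tau$ is a.s. censored and contributes $1-\phi_\beta$. The *completed* log-likelihood and its maximizer are thus
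$$
\ell_n(\beta)=P_n\big[D_1\log(\phi_\beta-\hat a)+D_0\log(1-\phi_\beta)\big],\qquad \bar\beta\in\arg\max_{\beta\in\hat B}\ell_n(\beta). \tag{3.1}
$$
Here $0\log0=0$, and $\hat B=\{\beta\in B:\phi_\beta(X_i)\ge\hat a(X_i)\text{ for all }i\}$ is the set on which the masses at $\tau$ are non-negative.

From now on (3.1) is the definition of $\bar\beta$, and $\hat\eta$ need not be regular. The threshold $\tau$ need not be known, since it equals the largest uncensored time with probability tending to one. In the example above, (3.1) maximizes $(\phi-1/4)(1-\phi)$ and returns the Kaplan–Meier value $5/8$.

## 4 General asymptotic results

### 4.1 Consistency

The completed estimator is consistent under conditions weaker than PVK's (AC1)–(AC4).

**Theorem 4.1.** *Assume that $\|\hat\eta-\eta_0\|_\infty=o_{\mathbb P}(1)$, that $B$ is compact, and that $\phi(x,\cdot)$ is continuous for every $x$. Then $\bar\beta-\beta_0=o_{\mathbb P}(1)$.*

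### 4.2 Asymptotic normality

PVK's score is
$$
m(Z;\beta,\eta)=\nabla_\beta\Big[\delta\log\frac{\phi_\beta S^\beta(Y-)}{R(Y)-(1-\phi_\beta)G(Y-)}+(1-\delta)\log\{\phi_\beta S^\beta(Y-)+1-\phi_\beta\}\Big]. \tag{4.1}
$$
They expand it using $T_3=S^\beta(t-)$ and $T_4=\nabla_\beta\log T_3$. The integral they display for $T_4$ has a stray minus sign, and we follow the definition.

Let $M(\beta,\eta)=Pm(\cdot\,;\beta,\eta)$, and let $\nabla_\eta M$ be its Gâteaux derivative. Let $\mathcal H$ be a class of pairs with a pseudo-norm $\|\cdot\|_{\mathcal H}$. Each assumption below is implied by PVK's assumption with the same label.

- **(AN1)** The matrix $\Gamma=\nabla_\beta M(\beta_0,\eta_0)$ exists and is non-singular.
- **(AN2)** $\eta_0\in\mathcal H$.
- **(AN3)** On a neighborhood $B_0\subset B$ of $\beta_0$ in $\mathbb R^d$, each $\phi(x,\cdot)$ is continuously differentiable, with gradient bounded uniformly in $x$ and $\beta$.
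- **(AN4)** (i) $\mathbb P(\hat\eta\in\mathcal H)\to1$. (ii) $\|\hat\eta-\eta_0\|_{\mathcal H}=o_{\mathbb P}(n^{-1/4})$. (iii) For some centered square-integrable $\Psi$,
$$
\nabla_\eta M(\beta_0,\eta_0)[\hat\eta-\eta_0]=P_n\Psi+o_{\mathbb P}(n^{-1/2}).
$$
- **(AN5)** The covering numbers of $\mathcal H$ satisfy $\int_0^\infty\sqrt{\log N(\varepsilon,\mathcal H,\|\cdot\|_{\mathcal H})}\,d\varepsilon<\infty$.

PVK split the derivative in (AN4)(iii) into two terms and assume an expansion for each. Our $\Psi$ is their $\Psi_1+\Psi_2$, whose finite variance is implicit in their statement.

**Theorem 4.2** (PVK, Theorem 4.2). *If $\hat\beta-\beta_0=o_{\mathbb P}(1)$ and (AN1)–(AN5) hold, then*
$$
n^{1/2}(\hat\beta-\beta_0)\Rightarrow\mathcal N(0,\Gamma^{-1}V\Gamma^{-1}),\qquad V=\operatorname{Var}\{m(Z;\beta_0,\eta_0)+\Psi(Z)\}. \tag{4.2}
$$

The proof shows that (AN3) forces $\Gamma=0$, so the theorem applies to no model. We therefore turn to the completed likelihood. Its score depends on $\eta$ only through the function $\alpha=a_\eta$:
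$$
\bar m(Z;\beta,\alpha)=\nabla\phi_\beta\Big\{\frac{D_1}{\phi_\beta-\alpha}-\frac{D_0}{1-\phi_\beta}\Big\},\qquad \bar M(\beta,\eta)=P\bar m(\cdot\,;\beta,a_\eta).
$$

PVK's proof uses, without deriving it, that the score is Lipschitz in $\beta$ and in $\|\cdot\|_{\mathcal H}$, with square-integrable constants. Their assumptions specify neither the pseudo-norm nor a modulus of continuity for $\nabla\phi_\beta$. We make both explicit.

- **(AN6)** (i) $\|\cdot\|_\infty$ is bounded by a constant times $\|\cdot\|_{\mathcal H}$. (ii) $\|\nabla\phi_\beta(x)-\nabla\phi_{\beta'}(x)\|\le L(x)\|\beta-\beta'\|$ on $B_0$, where $\mathbb E L^2(X)<\infty$.

Let $\dot\phi$ be the gradient of $\phi_\beta$ at $\beta_0$, and put
$$
\bar m_0=\bar m(\cdot\,;\beta_0,a),\qquad w=g\dot\phi/p,\qquad J=P\big[g\,(1/p+1/q)\,\dot\phi\dot\phi^\top\big].
$$
By (2.5), $J$ is non-singular exactly when $P[\dot\phi\dot\phi^\top]$ is. Only one second-order term will need attention:
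$$
\rho_n=P\Big[w\int_{(-\infty,\tau)}\hat f\,d\hat\nu\Big], \tag{4.3}
$$
where
$$
\hat f(s)=\frac{S(\tau-)}{S(s)}\Big\{\frac{\hat S(s-)}{\hat R(s)}-\frac{S(s-)}{R(s)}\Big\},\qquad \hat\nu(ds)=\hat H_1(ds)-\hat R(s)\Lambda(ds).
$$

**Theorem 4.3.** *Assume that $\bar\beta-\beta_0=o_{\mathbb P}(1)$ and that (AN1)–(AN6) hold with $\bar M$ in place of $M$. Then $\Gamma=-J$ and*
$$
J(\bar\beta-\beta_0)=P_n(\bar m_0+\Psi)+\rho_n+o_{\mathbb P}(n^{-1/2}). \tag{4.4}
$$
*If moreover $\rho_n=o_{\mathbb P}(n^{-1/2})$, then (4.2) holds for $\bar\beta$, with $V=\operatorname{Var}\{\bar m_0(Z)+\Psi(Z)\}$.*

The condition on $\rho_n$ is no stronger than what PVK's method requires. That method needs the quadratic bound in condition (2.3) of Chen *et al.* (2003), which at $\beta_0$ reads
$$
\bar M(\beta_0,\eta)-\nabla_\eta\bar M(\beta_0,\eta_0)[\eta-\eta_0]=O(\|\eta-\eta_0\|_{\mathcal H}^2). \tag{4.5}
$$
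By (5.4) and (5.6) below, this bound and (AN4) give $\rho_n=o_{\mathbb P}(n^{-1/2})$. PVK attribute such bounds to Taylor expansions of their product-integrals. For the supremum norm, which is the one they use, Example 1 shows that (4.5) is false.

### 4.3 The additional conditions cannot be deleted

In both examples $\tau=1$, the norm is $\|\cdot\|_\infty$, and $T$, $C$, $X$ are independent, with
$$
\mathbb P(T>t)=\mathbb P(C>t)=(1-t/2)^{1/2},\qquad 0\le t<1 .
$$
The remaining mass of $T$ is split equally between $1$ and $\infty$, and that of $C$ is placed at $2$. Then $H_0$ and $H_1$ have density $1/4$ on $(0,1)$, and $H_1\{1\}=H_0\{2\}=1/4$.

Let $B$ be a small closed interval around $\beta_0=\phi_0=1-2^{-3/2}$. The pairs $\hat\eta$ below are deterministic and within $n^{-1/3}$ of $\eta_0$. Together with $\eta_0$ they form a class $\mathcal H$ with covering numbers $O(\varepsilon^{-3})$. In both examples $\dot\phi=1$, so $J>0$, and $\bar\beta$ is consistent by Theorem 4.1.

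**Example 1: the condition on $\rho_n$.** Take no covariate and $\phi_\beta=\beta$. Cut $(0,1)$ into $k=\lceil n^{1/3}\rceil$ equal cells with midpoints $t_j$, and put $h=1/(4k)$. In each cell, $\hat H_1$ puts mass $h$ at $t_j$, while $\hat H_0$ puts mass $2h/3$ at $t_j-h/2$ and $h/3$ at $t_j+h$. The atoms at $1$ and $2$ are unchanged.

Each cell keeps its masses and barycenters, so integrals of smooth functions change by $O(h^2)$. By (5.3) below and Fubini's theorem, the derivative in (AN4)(iii) is a sum of such changes. Hence (AN4)(iii) holds with $\Psi=0$, and (AN1)–(AN6) all hold.

With $r_j=1-t_j/2$ we have $\hat R(t_j)=r_j+h/3$. The midpoint rule gives
$$
-\log(1-\hat a)=\sum_j\log\frac{r_j+h/3}{r_j-2h/3}=\sum_j\Big(\frac h{r_j}+\frac{h^2}{6r_j^2}\Big)+O(h^2)=\frac{\log2}2+\frac h{12}+O(h^2).
$$
With probability tending to one,
$$
1-\bar\beta=(1-\hat a)\,\frac{P_nD_0}{P_n(D_0+D_1)}=(1-\beta_0)(1-h/12)+O_{\mathbb P}(n^{-1/2}).
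$$
Thus $n^{1/2}(\bar\beta-\beta_0)\to\infty$ in probability. The underlying fact, that product-integration is not Fréchet differentiable in the supremum norm, is known; see Dudley & Norvaiša (1999).

**Example 2: condition (AN6)(ii).** Let $X=\pm1$ with equal probabilities, and let $\phi(x,\beta)=\beta+x|\beta-\beta_0|^{5/4}$. For $n>64$, give $\hat H_1(\cdot\mid x)$ and $\hat H_0(\cdot\mid x)$ the densities $1/4+xn^{-1/3}$ and $1/4-xn^{-1/3}$ on $(0,1)$, and keep the atoms.

Then $1-\hat a(x)=2^{-1/2-2xn^{-1/3}}$, so $\hat a(x)-a=c\,xn^{-1/3}+O(n^{-2/3})$ with $c>0$. The linear term is odd in $x$ and $w$ is constant. Hence (AN1)–(AN5) hold with $\Psi=0$, and $\rho_n=O(n^{-2/3})$.

Expanding the logarithms in (3.1) gives, uniformly over $B$,
$$
\ell_n(\beta_0+u)-\ell_n(\beta_0)=(cg/p)\,n^{-1/3}|u|^{5/4}+O_{\mathbb P}(u^2+n^{-1/2}|u|).
$$
At $u=n^{-7/15}$ this is positive and of exact order $n^{-11/12}$. On $|u|\le Kn^{-1/2}$, for any fixed $K$, it is $O_{\mathbb P}(n^{-23/24})$. Hence $n^{1/2}|\bar\beta-\beta_0|\to\infty$ in probability.

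### 4.4 Verification for kernel estimators

Let $d_\Lambda(x,x')$ be the total variation of $\Lambda(\cdot\mid x)-\Lambda(\cdot\mid x')$ on $(-\infty,\tau)$.

**Proposition 4.4.** *Assume (AN3) and $\|\hat\eta-\eta_0\|_\infty=o_{\mathbb P}(n^{-1/4})$. Then $\rho_n=o_{\mathbb P}(n^{-1/2})$ in each of the following cases.*

*(a) The total variation of $\hat H_1-H_1$ on $(-\infty,\tau)$ is $O_{\mathbb P}(n^{-1/4})$, uniformly in $x$.*

*(b) $\hat H_k(dt\mid x)=\sum_iW_i(x)\mathbf 1\{Y_i\in dt,\delta_i=k\}$, where the weights are non-negative, sum to one, depend on the sample only through $X_1,\dots,X_n$, and satisfy*
$$
P\Big[\Big(\sum_iW_i^2\Big)^{1/2}+\sum_iW_i\,d_\Lambda(X_i,\cdot)\Big]=O_{\mathbb P}(n^{-1/4}).
$$

Consider kernel weights on a compact interval, with a bounded, compactly supported kernel and bandwidth $h_n$. Suppose that $d_\Lambda(x,x')\le c|x-x'|$, and that the kernel density estimator is bounded away from zero with probability tending to one. The two terms in (b) are then $O_{\mathbb P}((nh_n)^{-1/2})$ and $O(h_n)$. So it suffices that $nh_n^2\to\infty$ and $nh_n^4\to0$, and both follow from PVK's bandwidth condition (C1). Assumption (AN4) for these estimators is the subject of their Section 4.4, which we do not revisit.

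The entropy condition also becomes easier. Our proof uses (AN5) only to bound the supremum-norm entropy of the functions $a_\eta$, for $\eta\in\mathcal H$ near $\eta_0$. In PVK's class for kernel estimators, $\eta$ is Lipschitz in $x$, uniformly in $t$. Lemma 5.1, applied to $\eta(\cdot\mid x)$ and $\eta(\cdot\mid x')$, then makes the $a_\eta$ uniformly Lipschitz. Their log-covering numbers are $O(1/\varepsilon)$, and no entropy bound in the time variable is needed.

Finally, Theorem 4.3 is not vacuous. Let $Z$ take finitely many values, let $\phi$ be a logistic model with $P[\dot\phi\dot\phi^\top]$ non-singular, and let $\hat\eta(\cdot\mid x)$ be the empirical pair of the observations with $X_i=x$. Then $\mathcal H$ can be taken bounded and finite-dimensional. Assumption (AN4) follows from the delta method for multinomial frequencies, and case (a) applies.

## 5 Appendix: Proofs

**Proof of Theorem 4.2.** We have $\phi_0-a=p\ge4\kappa$, and by (AN3) the gradient of $\phi_\beta$ is uniformly bounded. So $\phi_\beta>a$ on $\mathcal X$ for all $\beta$ in a ball around $\beta_0$. For these $\beta$ and for $\eta=\eta_0$, Lemma 2.1 and (2.7) reduce the bracket in (4.1) to
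$$
-\delta\log G(Y-)+(1-\delta)\log S(Y-).
$$
This does not involve $\beta$. Hence $M(\beta,\eta_0)=0$ on the ball, and $\Gamma=0$, contrary to (AN1). The hypotheses are never satisfied, so the implication holds. ∎

The other proofs use the following lemma.

**Lemma 5.1.** *Let $\eta,\tilde\eta$ be pairs with $R(\tau),\tilde R(\tau)\ge\kappa$, and put*
$$
\nu(ds)=\tilde H_1(ds)-\tilde R(s)\Lambda(ds)=(\tilde H_1-H_1)(ds)-(\tilde R-R)(s)\Lambda(ds).
$$
*Then, for $t\le\tau$,*
$$
\tilde F(t-)-F(t-)=\int_{(-\infty,t)}\frac{S(t-)}{S(s)}\,\frac{\tilde S(s-)}{\tilde R(s)}\,\nu(ds), \tag{5.1}
$$
$$
|\tilde F(t-)-F(t-)|\le4\kappa^{-2}\|\tilde\eta-\eta\|_\infty. \tag{5.2}
$$
*The Gâteaux derivative of $a_\eta$ in the direction $\tilde\eta-\eta$ is*
$$
\dot a[\tilde\eta-\eta]=\int_{(-\infty,\tau)}\frac{S(\tau-)}{S(s)}\,\frac{S(s-)}{R(s)}\,\nu(ds). \tag{5.3}
$$

*Proof.* For any pair, (2.4) and (P2) give $R(t)/R(s)\le\prod_{s\le v<t}\{1-\Lambda(dv)\}$. Hence $S(\tau-)>0$, and $S(s-)/R(s)$ is non-decreasing in $s$.

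Since $\tilde\Lambda-\Lambda=\nu/\tilde R$, identity (5.1) is (P3). Its integrand, say $\psi$, is non-decreasing with values in $[0,1/\kappa]$, so the sets $\{\psi>y\}$ are intervals. For an interval $I\subset(-\infty,\tau)$ we have $\Lambda(I)\le1/\kappa$, so the second form of $\nu$ gives
$$
|\nu(I)|\le(2+2/\kappa)\|\tilde\eta-\eta\|_\infty .
$$
Now (5.2) follows from $\int\psi\,d\nu=\int_0^{1/\kappa}\nu\{\psi>y\}\,dy$.

Replacing $\tilde\eta$ by $\eta+\varepsilon(\tilde\eta-\eta)$ multiplies $\nu$ by $\varepsilon$. By (5.2), the integrand in (5.1) with $t=\tau$ then converges boundedly, as $\varepsilon\downarrow0$, to that in (5.3). ∎

We also use two textbook facts from van der Vaart (1998).

- **(E1)** (Example 19.8.) If the measurable functions $f_\beta$ are uniformly bounded and continuous in $\beta$ on a compact set, then $\sup_\beta|(P_n-P)f_\beta|=o_{\mathbb P}(1)$.
- **(E2)** (Theorem 19.5 and Lemma 19.24.) Let $\mathcal F$ be a class whose bracketing numbers satisfy $\int_0^1\sqrt{\log N_{[\,]}(\varepsilon,\mathcal F,L_2(P))}\,d\varepsilon<\infty$, and let $f_0\in L_2(P)$. If random functions $f_n$ lie in $\mathcal F$ with probability tending to one and $P(f_n-f_0)^2=o_{\mathbb P}(1)$, then $(P_n-P)(f_n-f_0)=o_{\mathbb P}(n^{-1/2})$.

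**Proof of Theorem 4.1.** We use the standard Hellinger argument; see van de Geer (1993). For $\|\alpha-a\|_\infty\le\kappa$, let
$$
r_{\beta,\alpha}=D_1\frac{(\phi_\beta\vee\alpha)-\alpha}{\phi_0-\alpha}+D_0\frac{1-(\phi_\beta\vee\alpha)}{1-\phi_0}+1-D_1-D_0 .
$$
These functions are non-negative, uniformly bounded, continuous in $\beta$ and uniformly Lipschitz in $\alpha$.

By (5.2), $\|\hat a-a\|_\infty=o_{\mathbb P}(1)$. So with probability tending to one $\beta_0\in\hat B$, and the upper semicontinuous function $\ell_n$ attains its maximum on the compact set $\hat B$. Using $\log r\le2(\sqrt r-1)$ and then (E1), we get
$$
0\le\ell_n(\bar\beta)-\ell_n(\beta_0)=P_n\log r_{\bar\beta,\hat a}\le2P_n(\sqrt{r_{\bar\beta,\hat a}}-1)=2P(\sqrt{r_{\bar\beta,a}}-1)+o_{\mathbb P}(1).
$$

By (2.5), $Pr_{\beta,a}=1$, so $2P(1-\sqrt{r_{\beta,a}})=P(1-\sqrt{r_{\beta,a}})^2$. This continuous, non-negative function of $\beta$ is therefore $o_{\mathbb P}(1)$ at $\bar\beta$. It vanishes only if $\phi_\beta\vee a=\phi_0$ a.s. Since $a<\phi_0$, that means $\beta=\beta_0$ by (2.2). Compactness of $B$ completes the proof. ∎

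**Proof of Theorem 4.3.** Choose a closed ball $B_1\subset B_0$ around $\beta_0$ on which $\|\phi_\beta-\phi_0\|_\infty\le\kappa$, and let
$$
\mathcal A=\{a_\eta:\eta\in\mathcal H,\ \|\eta-\eta_0\|_\infty\le\kappa^3/4\}.
$$
By (5.2), $\|\alpha-a\|_\infty\le\kappa$ for $\alpha\in\mathcal A$. So both denominators in $\bar m$ are at least $2\kappa$ on $B_1\times\mathcal A$.

By (5.2), (AN4) and (AN6)(i), we have $\|\hat a-a\|_\infty=o_{\mathbb P}(n^{-1/4})$. With probability tending to one, $\hat a\in\mathcal A$, $B_1\subset\hat B$, and $\bar\beta$ is interior to $B_1$. On that event $P_n\bar m(\cdot\,;\bar\beta,\hat a)=0$.

*Step 1: the mean score.* For $(\beta,\alpha)\in B_1\times\mathcal A$, write $u=\beta-\beta_0$, $e=\alpha-a$ and $\Delta=\phi_\beta-\phi_0$. By (2.5),
$$
\mathbb E[\bar m(Z;\beta,\alpha)\mid X]=g\,\nabla\phi_\beta\Big\{\frac{e-\Delta}{p+\Delta-e}-\frac{\Delta}{q-\Delta}\Big\}.
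$$
Uniformly in $x$, we have $\Delta=O(\|u\|)$, and the braces equal $e/p-(1/p+1/q)\Delta+O(\|u\|^2+\|e\|_\infty^2)$. By (AN6)(ii), $\Delta=\dot\phi^\top u+O(L\|u\|^2)$ and $\nabla\phi_\beta=\dot\phi+O(L\|u\|)$. Therefore
$$
P\bar m(\cdot\,;\beta,\alpha)=P[we]-Ju+O(\|u\|^2+\|e\|_\infty^2). \tag{5.4}
$$
The calculation applies to any measurable $\alpha$ with $\|\alpha-a\|_\infty\le\kappa$. It gives $P\bar m_0=0$ and $\Gamma=-J$. With Lemma 5.1 and bounded convergence, it also gives
$$
\nabla_\eta\bar M(\beta_0,\eta_0)[\eta-\eta_0]=P\big[w\,\dot a[\eta-\eta_0]\big].
$$

*Step 2: the sample score.* On $B_1\times\mathcal A$, for some constant $c$,
$$
\|\bar m(Z;\beta,\alpha)-\bar m(Z;\beta',\alpha')\|\le c\{1+L(X)\}(\|\beta-\beta'\|+\|\alpha-\alpha'\|_\infty).
$$
So $\varepsilon$-nets of $B_1$ and $\mathcal A$ yield $L_2(P)$-brackets of size $O(\varepsilon)$ for each coordinate of $\bar m$. By (5.2) and (AN6)(i), $\mathcal A$ is a Lipschitz image of a subset of $\mathcal H$, so its entropy integral is finite by (AN5). The same display shows that $\bar m(\cdot\,;\bar\beta,\hat a)\to\bar m_0$ in $L_2(P)$, in probability. Hence (E2) gives
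$$
0=P_n\bar m_0+P\bar m(\cdot\,;\bar\beta,\hat a)+o_{\mathbb P}(n^{-1/2}).
$$
Inserting (5.4), with $\bar u=\bar\beta-\beta_0$, we find
$$
J\bar u+O(\|\bar u\|^2)=P_n\bar m_0+P[w(\hat a-a)]+o_{\mathbb P}(n^{-1/2}). \tag{5.5}
$$
The right side is $o_{\mathbb P}(n^{-1/4})$. Since $J$ is invertible and $\bar u=o_{\mathbb P}(1)$, it follows that $\bar u=o_{\mathbb P}(n^{-1/4})$. The term $O(\|\bar u\|^2)$ is therefore $o_{\mathbb P}(n^{-1/2})$.

*Step 3: the nuisance term.* Subtract (5.3) from (5.1), with $t=\tau$, $\eta=\eta_0$ and $\tilde\eta=\hat\eta$. Multiplying by $w$ and integrating over $x$ gives the exact identity
$$
P[w(\hat a-a)]=\nabla_\eta\bar M(\beta_0,\eta_0)[\hat\eta-\eta_0]+\rho_n. \tag{5.6}
$$
Now (5.5), (5.6) and (AN4)(iii) give (4.4). The last assertion follows from the central limit theorem. ∎

**Proof of Proposition 4.4.** The function $w$ is bounded. By (5.2), there are constants $\varepsilon_n=o(n^{-1/4})$ such that $\sup_x\sup_{s<\tau}|\hat f(s)|\le\varepsilon_n$ with probability tending to one. In case (a), the second form of $\nu$ in Lemma 5.1 shows that $\hat\nu$ has total variation $O_{\mathbb P}(n^{-1/4})$ on $(-\infty,\tau)$, uniformly in $x$. This proves (a).

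In case (b), condition on $X_1,\dots,X_n$. The processes
$$
\xi_i(t)=\mathbf 1\{Y_i\le t,\delta_i=1\}-\int_{(-\infty,t]}\mathbf 1\{Y_i\ge s\}\Lambda(ds\mid X_i),\qquad t<\tau,
$$
are independent martingales for the filtration of the observations up to time $t$. Their predictable variations are at most $\Lambda((-\infty,\tau)\mid X_i)\le1/\kappa$; see Fleming & Harrington (1991, Chapters 1–2). Moreover,
$$
\hat\nu(ds\mid x)=\sum_iW_i(x)\,\xi_i(ds)+\sum_iW_i(x)\mathbf 1\{Y_i\ge s\}\{\Lambda(ds\mid X_i)-\Lambda(ds\mid x)\}.
$$

Let $f^*$ be $\hat f$ truncated to $[-\varepsilon_n,\varepsilon_n]$ and set to zero where $\hat R=0$. It is predictable, and it equals $\hat f$ for all $s$ and $x$ with probability tending to one. Apply the martingale isometry to the first sum and a total variation bound to the second:
$$
\mathbb E\Big[\Big|\int_{(-\infty,\tau)}f^*d\hat\nu\Big|\ \Big|\ X_1,\dots,X_n\Big]\le\varepsilon_n\Big\{\Big(\kappa^{-1}\sum_iW_i^2(x)\Big)^{1/2}+\sum_iW_i(x)\,d_\Lambda(X_i,x)\Big\}.
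$$
Integration over $x$ and the conditional Markov inequality give $\rho_n=O_{\mathbb P}(\varepsilon_nn^{-1/4})=o_{\mathbb P}(n^{-1/2})$. ∎
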